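\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{propositionA}{Proposition}
\renewcommand{\thepropositionA}{A.\arabic{propositionA}}

\newenvironment{customproof}[1]
{\par\medskip\noindent\textit{#1:}\ }
{\hfill$\blacksquare$\par}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\tm}{\tau_{\min}}

\begin{document}

\title{\bf Asymptotically Optimal Input Delay Compensation for Generic Single-Input Switched Linear Systems with Long Dwell Times via Selective Predictor Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller for a switched system with input delay $D$ must commit to an input before it knows which mode will receive it. Existing predictor-based designs for unknown time-dependent switching cope with this by requiring the modes to be close. We drop that requirement and determine, for long dwell times, the best exponential rate that any deterministic causal controller can guarantee. We treat single-input plants with controllable modes whose eigenvalues are all distinct, a prescribed transition graph, and mode-dependent minimum and maximum dwell times. The minimum dwell times lie below $D$, and borderline timings are excluded. The best rate is a min--max of cycle means in finite graphs on the eigenvalues, up to an error $O(\ln D/\tm)$, where $\tm$ is the smallest dwell time. The formula is therefore exact in the limit in which the dwell times grow in proportion to the delay. In this limit it is attained by feeding back the exact predictor of the active mode through pulses that the other modes ignore. As one consequence, suppose that all transitions are allowed, that the dwell bounds are common to all modes, and that the two leading modes are generically coupled. Then, in the limit, feedback cannot improve the open-loop rate if the minimum dwell time is below $D/2$, whereas above $D/2$ it acts like a cap $D$ on the dwell time. Under cyclic switching, the order of the modes can decide stabilizability, even for a scalar plant.
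\end{abstract}

\section{Introduction}\label{sec:intro}

Many plants change their dynamics while earlier commands are still on their way to the actuator. A vehicle that alternates between throttle and brake is a standard example \cite{Ioannou}. Each of the two effects can be handled on its own. Predictor feedback gives any decay rate for a controllable linear system with input delay \cite{Artstein}, and a delay-free switched system with controllable modes can be stabilized under any given positive dwell time \cite{Cheng}. Together they are much harder, because an exact predictor needs switching instants that lie in the future. The basic design question is then which decay rate can be guaranteed for a given plant, delay, and dwell time, and by which controller.

Sufficient conditions for stability of switched systems with delays are given in, e.g., \cite{Vu}, \cite{Mazenc}, and for delayed mode detection in \cite{Zhang}. An exact predictor can be used if the future switching is known \cite{Lin} or is determined by the state \cite{StateDep}. For unknown time-dependent switching, Katsanikakis and Bekiaris-Liberis \cite{Source} average the exact predictor feedbacks of the modes, while \cite{Average} uses the predictor of an average system. The closest work to ours is \cite{Journal}, which improves both designs using a known dwell time and allows for a maximum dwell time as well. The conditions in \cite{Source}, \cite{Average}, \cite{Journal} are sufficient ones, and they require small differences among the modes. Limits that no controller can overcome are known for other models, such as plants with random parameters \cite{Athans}. To our knowledge, the best achievable rate has not been determined when the dwell times are comparable to the delay.

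Our starting point is the question that closes \cite{Source}, namely, under which constraints on the dwell time the closeness of the modes can be relaxed. We keep the exact single-mode predictors of \cite{Source} and change the way they reach the plant. They are applied through short pulses that act on one mode and have no net effect on the others. The pulses are built from biorthogonal functions, as in the moment method \cite{Fattorini}, and the use of one waveform to act differently on several plants goes back to generalized hold functions \cite{Kabamba}. Cycle ratios have been used to bound dwell times for systems without inputs \cite{Karabacak}, and our formula has the form of the value of a mean payoff game \cite{EM}. The new elements are the identification of the game that the delay creates and the proof that no causal controller can do better than its value.

In detail, we consider single-input plants with controllable modes and distinct eigenvalues, and minimum dwell times that are shorter than the delay. For each eigenvalue the designer has two options. The corresponding motion can be left alone, and it then grows or decays for as long as the mode lasts. Alternatively, it can be cancelled $D$ time units after the mode is entered. A switch that occurs while the cancelling input arrives then transfers the whole accumulated growth to the mode being entered. Theorem~\ref{thm} shows that the best choice between these options gives the optimal rate up to $O(\ln D/\tm)$. The main step is to show that the cost of cancellation cannot be avoided by reshaping, spreading, or postponing the input. For unrestricted transitions and generically coupled modes this gives a sharp threshold at half the delay.

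Section~\ref{sec2} contains the problem, the control design, and the main theorem with its proof, which is self-contained. Section~\ref{sec3} evaluates the formula for unrestricted and for cyclic switching. Section~\ref{sec4} discusses the limitations of the result.

\section{Control Design and Stability Analysis}\label{sec2}

\subsection{Switched Linear Systems with Input Delay}

The plant is
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with $X\in\mathbb R^n$, $U\in\mathbb R$, modes in $L=\{0,\dots,l\}$, and initial input $U_0\in L^2[-D,0]$. A directed graph on $L$ without loops lists the allowed transitions $i\to j$. Every mode has at least one successor and one predecessor. Mode $i$ has dwell bounds $\tau_i<\bar\tau_i\le\infty$, and $\tm=\min_i\tau_i$.

For a right-continuous, piecewise constant signal $\sigma$, let $t_0=0$, let $t_1<t_2<\cdots$ be its switching instants, and put $m_k=\sigma(t_k)$ and $T_k=t_{k+1}-t_k$. The signal is \emph{admissible} if
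\begin{equation}
m_k\to m_{k+1},\qquad \tau_{m_k}\le T_k\le\bar\tau_{m_k},\qquad k\ge0 .
\end{equation}
The initial mode is free, and a mode with $\bar\tau_i=\infty$ may stay active forever. The shortest time from an entry into mode $i$ to a later entry into mode $j$ is
\begin{equation}\label{dist}
d(i,j)=\min\,(\tau_{j_0}+\dots+\tau_{j_{r-1}}),
\end{equation}
where the minimum is over walks $i=j_0\to\dots\to j_r=j$ with $r\ge1$. It is infinite if there is no such walk.

\begin{assumption}\label{A1}
Each pair $(A_i,B_i)$ is controllable, and the $n(l+1)$ eigenvalues of $A_0,\dots,A_l$ are pairwise distinct.
\end{assumption}

\begin{assumption}\label{A2}
For all $i,j\in L$,
\begin{equation}\label{margins}
1\le\tau_i\le\min\{\bar\tau_i,D\}-2,\qquad |d(i,j)-D|\ge2 .
\end{equation}
\end{assumption}

Assumption~\ref{A1} holds for an open and dense set of plants. Assumption~\ref{A2} restricts attention to minimum dwell times below the delay, as in \cite{Journal}, and excludes borderline timings. If $\tau_i=\theta_iD$ and $\bar\tau_i=\bar\theta_iD$ with fixed $0<\theta_i<\min\{\bar\theta_i,1\}$, and if no $d(i,j)$ equals $D$, then it holds for all large $D$.

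For each initial condition, a \emph{causal controller} assigns to every admissible $\sigma$ a locally square integrable input $U^\sigma$, in such a way that
\begin{equation}\label{causal}
\sigma=\sigma'\text{ on }[0,t)\ \Longrightarrow\ U^\sigma=U^{\sigma'}\text{ a.e. on }[0,t].
\end{equation}
This covers every well-posed deterministic law that uses past states, inputs, and modes, whether or not it is linear or time-invariant. We write $X^\sigma$ for the resulting state. With
\begin{equation}
\Omega(t)=|X(t)|+\sqrt{\int_{t-D}^tU(\theta)^2d\theta},
\end{equation}
a rate $\gamma\in\mathbb R$ is \emph{achievable} if there are a causal controller and a constant $\rho$ such that
\begin{equation}\label{rate}
\Omega(t)\le\rho\,e^{\gamma t}\,\Omega(0),\qquad t\ge0,
\end{equation}
for all initial conditions and all admissible $\sigma$. Let $\gamma^*$ be the infimum of the achievable rates. Uniform exponential stabilization is possible exactly when $\gamma^*<0$.

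\subsection{Predictor-Based Design via Selective Pulses}

Let $\Lambda_i$ be the spectrum of $A_i$, let $\Lambda=\bigcup_i\Lambda_i$, and let $i(\lambda)$ be the mode to which $\lambda\in\Lambda$ belongs. Fix a right eigenvector $v_\lambda$ and a left (row) eigenvector $w_\lambda$ with $w_\lambda v_\lambda=1$, taking conjugate vectors for conjugate eigenvalues. Controllability gives $w_\lambda B_{i(\lambda)}\ne0$.

The functions $e^{-\mu s}$, $\mu\in\Lambda$, are linearly independent on $[0,1]$, and their span is closed under conjugation. Hence it contains unique functions $g_\lambda$ with
\begin{equation}\label{biorth}
\int_0^1e^{-\mu s}g_\lambda(s)\,ds=
\begin{cases}1,&\mu=\lambda,\\0,&\mu\in\Lambda\setminus\{\lambda\}.\end{cases}
\end{equation}
Call a set $S\subset\Lambda$ \emph{eligible} if it is closed under conjugation and $\bar\tau_{i(\lambda)}>D$ for all $\lambda\in S$. It is the set of eigenvalues that we compensate, and it may be empty. Write $S_i=S\cap\Lambda_i$. The control law is
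\begin{equation}\label{law}
U(t)=-\sum_{\lambda\in S_{m_k}}g_\lambda(t-t_k)\,
\frac{w_\lambda\hat P_{m_k}(t_k)}{w_\lambda B_{m_k}}
\end{equation}
for $t_k\le t<t_k+1$, and $U(t)=0$ for $t_k+1\le t<t_{k+1}$. Here
\begin{equation}\label{pred}
\hat P_i(t)=e^{A_iD}X(t)+\int_{t-D}^te^{A_i(t-\theta)}B_iU(\theta)\,d\theta
\end{equation}
is the exact predictor of mode $i$. The law is causal, and it is real because conjugate eigenvalues give conjugate terms. We call the restriction of $U$ to $[t_k,t_k+1)$ the $k$-th \emph{pulse}. By (\ref{biorth}), it has no net effect if it is received entirely by one mode other than $m_k$.

It remains to choose $S$. Write $\lambda\leadsto\mu$ if $i(\lambda)\to i(\mu)$ and $w_\mu v_\lambda\ne0$. Let $\mathcal G(S)$ be the directed multigraph on $\Lambda$ with the following edges out of each $\lambda\in\Lambda_i$.
\begin{itemize}
\item[(E1)] An edge of length $\tau_i$ to every $\mu$ with $\lambda\leadsto\mu$.
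\item[(E2)] If $\lambda\notin S$ and $\bar\tau_i<\infty$, an edge of length $\bar\tau_i$ to every $\mu$ with $\lambda\leadsto\mu$. If $\lambda\notin S$ and $\bar\tau_i=\infty$, a loop of length $D$.
\item[(E3)] If $\lambda\in S$, an edge of length $D$ to every $\nu\in\Lambda$ with $d(i,i(\nu))<D$.
\end{itemize}
They describe, in turn, an early exit from mode $i$, a long uncompensated stay, and a switch during the arrival of a pulse. The \emph{mean} of a cycle whose edges $e$ start at $\lambda_e$ and have lengths $\ell_e$ is $\sum_e\ell_e\re\lambda_e/\sum_e\ell_e$. Let $\Gamma(S)$ be the largest mean of a cycle in $\mathcal G(S)$, and define
\begin{equation}\label{value}
\Gamma^*=\min_{S\text{ eligible}}\Gamma(S).
\end{equation}
Every vertex has an outgoing edge (E1), because the left eigenvectors of a successor mode form a basis. Thus cycles exist, and $|\Gamma(S)|\le a$, where $a=\max_{\lambda\in\Lambda}|\re\lambda|$.

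\subsection{Stability Statement and Proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{A1} hold. There is a constant $C$, which depends only on the matrices $A_i,B_i$, such that the following holds for every transition graph, delay, and dwell bounds that satisfy Assumption~\ref{A2}.
\begin{itemize}
\item[(a)] Let $S$ be a minimizer in (\ref{value}) with the fewest elements. Then the controller (\ref{law}) achieves the rate $\Gamma^*+C/\tm$.
\item[(b)] Let $U_0=0$, and let $w_\mu X(0)\ne0$ for all $\mu\in\Lambda$. If a causal controller keeps $e^{-\gamma t}|X^\sigma(t)|$ bounded, uniformly over $t\ge0$ and admissible $\sigma$, then $\gamma\ge\Gamma^*-C\ln D/\tm$.
\end{itemize}
In particular,
\begin{equation}\label{main}
\Gamma^*-\frac{C\ln D}{\tm}\le\gamma^*\le\Gamma^*+\frac{C}{\tm}.
\end{equation}
\end{theorem}

\begin{remark}
The number $\Gamma^*$ depends only on the plant, the graph, and the ratios $\tau_i/D$ and $\bar\tau_i/D$. If these are fixed as described after Assumption~\ref{A2}, then $\gamma^*\to\Gamma^*$ as $D\to\infty$. For all large $D$ the plant is then stabilizable if $\Gamma^*<0$, and it is not stabilizable if $\Gamma^*>0$. No closeness of the modes and no common Lyapunov function is needed. Part (b) uses a single initial condition and places no bound on the input. The constant $C$ is not uniform as eigenvalues approach each other, so (\ref{main}) is consistent with the results for nearly equal modes in \cite{Source}, \cite{Average}, \cite{Journal}.
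\end{remark}

We prove the theorem through seven lemmas. Throughout, $C$ denotes constants that depend only on the matrices. Constants $C'$ may also depend on the graph, the delay, and the dwell bounds, but not on $\sigma$ or on the initial condition. The first three lemmas concern the controller (\ref{law}), with $S$ as in part (a).

\begin{lemma}[{properties of the compensated set}]\label{L1}
Every $\lambda\in S$ satisfies $\re\lambda>\Gamma^*$ and $d(i(\lambda),i(\lambda))>D$. Moreover, there are numbers $\phi_\lambda>0$, $\lambda\in\Lambda$, such that
\begin{equation}\label{potential}
e^{(\re\lambda-\Gamma^*)\ell}\phi_\lambda\le\phi_\mu
\end{equation}
for every edge of $\mathcal G(S)$ from $\lambda$ to $\mu$ of length $\ell$.
\end{lemma}

\begin{proof}
Give such an edge the weight $(\re\lambda-\Gamma^*)\ell$. An eligible set is a minimizer exactly when its graph has no cycle of positive weight.

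Suppose that $\lambda\in S$ and $\re\lambda\le\Gamma^*$, and remove $\lambda$ and its conjugate from $S$. The only new edges are of type (E2). Each is either a loop of nonpositive weight, or is parallel to an edge (E1) of at least the same weight. No positive cycle is created, which contradicts the choice of $S$. Hence $\re\lambda>\Gamma^*$.

If $d(i(\lambda),i(\lambda))<D$, then (E3) gives a loop of positive weight at $\lambda$, which is impossible. Equality is excluded by (\ref{margins}).

Finally, let $\ln\phi_\mu$ be the largest weight of a walk that ends at $\mu$, the empty walk included. It is finite because there are no positive cycles, and (\ref{potential}) follows by appending an edge to a walk.
\end{proof}

We now apply the reduction of \cite{Artstein} to the active mode, setting
\begin{equation}\label{Z}
Z(t)=e^{-A_{\sigma(t)}D}\hat P_{\sigma(t)}(t),\qquad z_k=Z(t_k).
\end{equation}

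\begin{lemma}[{target system}]\label{L2}
For $t_k+1\le t<t_{k+1}$,
\begin{equation}\label{flow}
Z(t)=\sum_{\lambda\in\Lambda_{m_k}\setminus S}e^{\lambda(t-t_k)}v_\lambda w_\lambda z_k .
\end{equation}
At the switching instants,
\begin{equation}\label{jump}
z_{k+1}=\sum_{\lambda\in\Lambda_{m_k}\setminus S}e^{\lambda T_k}v_\lambda w_\lambda z_k+\sum_{q=0}^kJ_{k,q}+J_k^0 .
\end{equation}
Here $|J_k^0|\le C'\Omega(0)$, and $J_k^0=0$ if $t_{k+1}\ge D$. For each $k$, at most two of the $J_{k,q}$ are nonzero. Each nonzero one satisfies $d(m_q,m_{k+1})<D$ and
\begin{equation}\label{Jbound}
|J_{k,q}|\le Ce^{\Gamma^*(t_{k+1}-t_q)}\!\sum_{\lambda\in S_{m_q}}\!e^{(\re\lambda-\Gamma^*)D}|w_\lambda z_q| .
\end{equation}
\end{lemma}

\begin{proof}
Put $i=m_k$ and $j=m_{k+1}$. Differentiating (\ref{pred}) gives $\dot Z=A_iZ+e^{-A_iD}B_iU(t)$ on $[t_k,t_{k+1})$. Hence, for $\lambda\in\Lambda_i$ and $t\ge t_k+1$ in this interval,
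\begin{align}
e^{-\lambda(t-t_k)}w_\lambda Z(t)&=w_\lambda z_k+e^{-\lambda D}w_\lambda B_i\notag\\
&\quad\times\int_0^1e^{-\lambda s}U(t_k+s)\,ds .
\end{align}
We have $w_\lambda\hat P_i(t_k)=e^{\lambda D}w_\lambda z_k$. By (\ref{biorth}) and (\ref{law}), the right side is therefore zero if $\lambda\in S$, and is $w_\lambda z_k$ otherwise. This proves (\ref{flow}), and the same formula gives the left limit of $Z$ at $t_{k+1}$.

With $t^\circ=t_{k+1}-D$, the jump of $Z$ at $t_{k+1}$ is
\begin{equation}\label{kernel}
\int_{t^\circ}^{t_{k+1}}\left(e^{A_j(t^\circ-\theta)}B_j-e^{A_i(t^\circ-\theta)}B_i\right)U(\theta)\,d\theta .
\end{equation}
Let $J_k^0$ be the contribution of $U_0$, which clearly has the stated properties. Let $J_{k,q}$ be the contribution of the $q$-th pulse. It vanishes if $S_{m_q}$ is empty or if $t_q+1\le t^\circ$. Two cases remain.

\emph{Case 1: $t_q<t^\circ<t_q+1$.} This holds for at most one $q$. The relevant $\theta$ satisfy $|t^\circ-\theta|\le1$, so the kernel in (\ref{kernel}) is bounded by $C$. The pulse is bounded by $C\sum_{\lambda\in S_{m_q}}e^{D\re\lambda}|w_\lambda z_q|$. Since $D<t_{k+1}-t_q<D+1$ and $|\Gamma^*|\le a$, we get (\ref{Jbound}). Also $d(m_q,m_{k+1})\le t_{k+1}-t_q<D+1$, so (\ref{margins}) gives $d(m_q,m_{k+1})<D$.

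\emph{Case 2: $t^\circ\le t_q$.} Now the whole pulse is integrated. By (\ref{biorth}), a term of the kernel contributes only if it belongs to mode $m_q$. If $q<k$, then neither $i$ nor $j$ equals $m_q$, because $t_{k+1}-t_q\le D<d(m_q,m_q)$ by Lemma~\ref{L1}. So $J_{k,q}=0$. If $q=k$, then $T_k\le D$ and
\begin{equation}
J_{k,k}=\sum_{\lambda\in S_i}e^{\lambda T_k}v_\lambda w_\lambda z_k .
\end{equation}
This satisfies (\ref{Jbound}) because $\re\lambda>\Gamma^*$ on $S$. Finally, $d(i,j)=\tau_i<D$.
\end{proof}

\begin{lemma}[{closed-loop rate}]\label{L3}
The closed-loop system satisfies (\ref{rate}) with $\gamma=\Gamma^*+C/\tm$.
\end{lemma}

\begin{proof}
Define
\begin{equation}
Y_k=\Omega(0)+\max_{q\le k}\ \max_{\lambda\in\Lambda_{m_q}}\frac{e^{-\Gamma^*t_q}|w_\lambda z_q|}{\phi_\lambda}.
\end{equation}
Let $\mu\in\Lambda_{m_{k+1}}$, and multiply (\ref{jump}) by $e^{-\Gamma^*t_{k+1}}w_\mu$.

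In the first sum only terms with $\lambda\leadsto\mu$ survive. For these, (\ref{potential}) holds with $\ell=T_k$. Indeed, if $\bar\tau_{m_k}<\infty$, it holds at both ends of the range of $T_k$, by (E1) and (E2). If $\bar\tau_{m_k}=\infty$, the loop (E2) gives $\re\lambda\le\Gamma^*$, and (E1) suffices. So the first sum contributes at most $C\phi_\mu Y_k$.

If $J_{k,q}\ne0$, then every $\lambda\in S_{m_q}$ has an edge (E3) to $\mu$. By (\ref{Jbound}) and (\ref{potential}), the second sum also contributes at most $C\phi_\mu Y_k$. Thus $Y_{k+1}\le C_1Y_k+C'\Omega(0)$, with $C_1\ge2$ depending only on the matrices. Hence $Y_k\le C'C_1^k\,\Omega(0)$.

Now let $t_k\le t<t_{k+1}$. On $[t-D,t]$ the input consists of part of $U_0$, if $t<D$, and of at most $D+2$ pulses, all issued after $t-D-1$. Its $L^2$ norm is therefore at most $C'e^{\Gamma^*t}Y_k$. The same bound holds for $|Z(t)|$. For $t<t_k+1$ this follows from the differential equation for $Z$. For later $t$ it follows from (\ref{flow}), since in each term either $\bar\tau_{m_k}<\infty$ or $\re\lambda\le\Gamma^*$. By (\ref{pred}) and (\ref{Z}), we conclude that $\Omega(t)\le C'e^{\Gamma^*t}Y_k$. Since $k\le t/\tm$, the claim holds with $C=\ln C_1$.
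\end{proof}

For the next four lemmas, fix an initial condition, a causal controller, and a number $\gamma$ as in part (b).

A \emph{fork at time $b$ into mode $i$} is a pair of admissible signals $\sigma,\sigma'$ with the following property. For some $k\ge1$ they share $t_0,\dots,t_{k-1}$ and $m_0,\dots,m_k$, where $m_k=i$, and both of their $k$-th switching instants lie in $[b,b+1]$. In particular, they agree on $[0,b)$. The \emph{gap} of the fork is $y_0=X^\sigma(b+1)-X^{\sigma'}(b+1)$. For $\mu\in\Lambda$ define
\begin{equation}\label{M}
M_\mu=\sup\,e^{-\gamma b}|w_\mu y_0| ,
\end{equation}
where the supremum is over all forks into mode $i(\mu)$. Conjugate eigenvalues have the same $M_\mu$. We will show that these numbers nearly satisfy inequalities of the form (\ref{potential}), for a set $S$ that is read off from the controller.

\begin{lemma}[{nonvanishing gaps}]\label{L4}
For all $\mu\in\Lambda$, we have $0<M_\mu<\infty$.
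\end{lemma}

\begin{proof}
Finiteness follows from the hypothesis of part (b). Let $j\to i(\mu)$, and consider signals that start in mode $j$ and switch to $i(\mu)$ at time $\tau_j+s$, where $s\in[0,1]$. Any two of them form a fork at $\tau_j$. No input reaches the plant before time $D$, so
\begin{equation}
w_\mu X(\tau_j+1)=e^{\mu(1-s)}w_\mu e^{A_j(\tau_j+s)}X(0).
\end{equation}
If $M_\mu=0$, this is independent of $s$. By analyticity, $t\mapsto w_\mu e^{(A_j-\mu I)t}X(0)$ is then constant. This function is a combination of exponentials with nonzero exponents, since $\mu\notin\Lambda_j$. It must therefore vanish, which contradicts $w_\mu X(0)\ne0$.
\end{proof}

The inputs may be arbitrarily large and rough, so we work with local averages. Fix a smooth function $\psi$, compactly supported in $(0,1)$, such that $c_\lambda=\int_0^1\psi(s)e^{\lambda s}ds\ne0$ for all $\lambda\in\Lambda$. Any sufficiently narrow nonnegative bump will do. For an integrable function $h$ put
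\begin{equation}\label{smooth}
\tilde h(p)=\int_0^1h(p+s)\psi(s)\,ds .
\end{equation}
The function $\tilde h$ is smooth, and near $p$ it depends only on the values of $h$ on $[p,p+1]$. We write $\partial=d/dp$, and $\chi_i$ for the characteristic polynomial of $A_i$. For two signals $\sigma,\sigma'$ we use the differences
\begin{align}
y(t)&=X^\sigma(t)-X^{\sigma'}(t),\notag\\
u(t)&=U^\sigma(t-D)-U^{\sigma'}(t-D).\label{diff}
\end{align}

\begin{lemma}[{output exposed by a switch}]\label{L5}
Let $\sigma,\sigma'$ be admissible signals that are both in mode $j$ on $[p,p+1)$, each having last entered it at a time in $[p+1-\bar\tau_j,\,p-\tau_j]$. Let $j\to i(\mu)$, and put
\begin{equation}\label{output}
\zeta=w_\mu(A_j-\mu I)y+w_\mu(B_j-B_{i(\mu)})u .
\end{equation}
Then
\begin{equation}\label{exposed}
|\partial^r\tilde\zeta(p)|\le Ce^{\gamma p}M_\mu,\qquad 0\le r\le2n .
\end{equation}
\end{lemma}

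\begin{proof}
For $s\in[0,1]$, let $\sigma_s$ be an admissible signal that follows $\sigma$ until $p+s$ and then switches to $i(\mu)$. It exists by the condition on the entry times. Define $\sigma'_s$ in the same way from $\sigma'$. By (\ref{causal}), these changes do not affect the inputs that reach the plant before $p+D$. Hence $F(s)=w_\mu\big(X^{\sigma_s}(p+1)-X^{\sigma'_s}(p+1)\big)$ is given by
\begin{align}
F(s)&=e^{\mu(1-s)}w_\mu y(p+s)\notag\\
&\quad+\int_s^1e^{\mu(1-\theta)}w_\mu B_{i(\mu)}u(p+\theta)\,d\theta .
\end{align}
Since $\dot y=A_jy+B_ju$ on $[p,p+1]$, the function $F$ is absolutely continuous, with $F'(s)=e^{\mu(1-s)}\zeta(p+s)$.

Both $(\sigma_s,\sigma_0)$ and $(\sigma'_s,\sigma'_0)$ are forks at $p$ into $i(\mu)$. Therefore $|F(s)-F(0)|\le2e^{\gamma p}M_\mu$. Integration by parts gives
\begin{align}
\partial^r\tilde\zeta(p)&=(-1)^{r+1}\int_0^1\big(F(s)-F(0)\big)\notag\\
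&\qquad\times\frac{d}{ds}\Big(e^{\mu(s-1)}\psi^{(r)}(s)\Big)ds,
\end{align}
and (\ref{exposed}) follows.
\end{proof}

Given a fork at $b$ into mode $i$, we may modify both signals from $b+1$ on, so that they stay in mode $i$ until $b+\bar\tau_i$, or forever if $\bar\tau_i=\infty$. This can be done admissibly and does not change the gap. We call the result a \emph{prolonged} fork. Its differences (\ref{diff}) satisfy $\dot y=A_iy+B_iu$ on $[b+1,b+\bar\tau_i)$ and $y(b+1)=y_0$. By (\ref{causal}), $u=0$ up to time $b+D$. Lemma~\ref{L5} applies to this pair, with $j=i$, whenever $\tau_i+1\le p-b\le\bar\tau_i-1$.

Let $\lambda\in\Lambda_i$, let $\zeta=Hy+Eu$ be any scalar output, and let $R$ be a polynomial that vanishes on $\Lambda_i\setminus\{\lambda\}$. Expanding $y$ in the eigenvectors of $A_i$ gives, for $b+1\le p\le b+D-1$,
\begin{equation}\label{isolate}
R(\partial)\tilde\zeta(p)=c_\lambda R(\lambda)\,(Hv_\lambda)\,e^{\lambda(p-b-1)}\,w_\lambda y_0 .
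\end{equation}
From now on we write
\begin{equation}\label{beta}
\beta_\lambda=\re\lambda-\gamma-\frac1D .
\end{equation}

\begin{lemma}[{growth before the controller can react}]\label{L6}
Let $\lambda\in\Lambda_i$, $\lambda\leadsto\mu$, and $\tau_i+1\le T\le\min\{\bar\tau_i,D\}-1$. Then
\begin{equation}\label{free}
e^{\beta_\lambda T}M_\lambda\le CM_\mu .
\end{equation}
\end{lemma}

\begin{proof}
Take a prolonged fork at $b$ into mode $i$, and let $p=b+T$. Let $\zeta$ be the output (\ref{output}) with $j=i$. For this output,
\begin{equation}\label{visible}
Hv_\lambda=(\lambda-\mu)w_\mu v_\lambda\ne0 .
\end{equation}
Choose $R(s)=\chi_i(s)/(s-\lambda)$, so that $R(\lambda)\ne0$. Then (\ref{isolate}) and (\ref{exposed}) give $e^{T\re\lambda}|w_\lambda y_0|\le Ce^{\gamma(b+T)}M_\mu$. Taking the supremum over forks proves (\ref{free}).
\end{proof}

The next lemma is the main step. It shows that a growing gap is either left to grow until the mode ends, or is removed by an input that every mode within reach can intercept.

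\begin{lemma}[{cost of compensation}]\label{L7}
Let $\lambda\in\Lambda_i$ with $\bar\tau_i>D$ and $\beta_\lambda\ge0$, and let $\nu\in\Lambda$ satisfy $d(i,i(\nu))<D$. If $\bar\tau_i<\infty$ and $\lambda\leadsto\mu$, then
\begin{equation}\label{dich}
M_\lambda\le CD^{n+1}\big(e^{-\beta_\lambda(D-1)}M_\nu+e^{-\beta_\lambda(\bar\tau_i-1)}M_\mu\big).
\end{equation}
If $\bar\tau_i=\infty$, then (\ref{dich}) holds without its last term.
\end{lemma}

\begin{proof}
Take a prolonged fork at $b$ into mode $i$, with differences $y,u$. Put $p_0=b+D-1$ and $\beta=\re\lambda-\gamma$, so that $\beta\ge1/D$. Let $p_1=b+\bar\tau_i-1$ if $\bar\tau_i<\infty$, and let $p_1>p_0$ be arbitrary otherwise.

\emph{Step 1: a bound on the input.} Fix a walk that attains $d=d(i,i(\nu))$, and let $j$ be its next-to-last mode. By (\ref{margins}), $d\le D-2$. For each $p\in[p_0,p_1]$ we construct two signals to which Lemma~\ref{L5} applies with this $j$, and whose input difference on $[p,p+1]$ is the same function $u$.

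If the walk has one transition, then $j=i$ and we use the prolonged fork itself. Otherwise, let both signals leave mode $i$ at time $t'=p-d+\tau_i$ and follow the walk with minimal dwell times. They enter mode $j$ at $p-\tau_j$, and we keep them there until $p+1$. This is admissible because $b+1+\tau_i\le t'\le b+\bar\tau_i$ and $\tau_j+1\le\bar\tau_j$. The new signals agree with the old ones before $t'$, and $t'+D\ge p+1$. By (\ref{causal}), the inputs that reach the plant during $[p,p+1]$ are unchanged.

Apply Lemma~\ref{L5} to these signals, with $\nu$ in place of $\mu$. By Proposition~\ref{prop} in the Appendix, the corresponding output (\ref{output}) satisfies $\chi_j(\partial)\tilde\zeta=N_1(\partial)\tilde u$ near $p$, where
\begin{align}
N_1(s)&=\chi_j(s)\big[w_\nu(A_j-\nu I)(sI-A_j)^{-1}B_j\notag\\
&\qquad\qquad+w_\nu(B_j-B_{i(\nu)})\big].
\end{align}
This identity does not involve the state reached along the walk. It gives
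\begin{equation}\label{inputbound}
|\partial^rN_1(\partial)\tilde u(p)|\le Ce^{\gamma p}M_\nu
\end{equation}
for $0\le r\le n$ and all $p\in[p_0,p_1]$. The polynomial $N_1$ has degree at most $n$. It is not the zero polynomial, since Assumption~\ref{A1} gives
\begin{equation}
N_1(\nu)=-\chi_j(\nu)\,w_\nu B_{i(\nu)}\ne0 .
\end{equation}

\emph{Step 2: transport of the gap.} Return to the prolonged fork. If $\bar\tau_i<\infty$, let $\zeta$ be the output (\ref{output}) for mode $i$ and the eigenvalue $\mu$. Otherwise let $\zeta=w_\lambda y$. In both cases $\zeta=Hy+Eu$ with $Hv_\lambda\ne0$; see (\ref{visible}). Proposition~\ref{prop} gives $\chi_i(\partial)\tilde\zeta=N_2(\partial)\tilde u$ on $[p_0,p_1]$, with $\deg N_2\le n$. Factor
\begin{equation}
N_1(s)\chi_i(s)=(s-\lambda)^\kappa R(s),\qquad R(\lambda)\ne0 .
\end{equation}
Then $1\le\kappa\le n+1$, $\kappa+\deg R\le2n$, and $R$ vanishes on $\Lambda_i\setminus\{\lambda\}$. Define $f(p)=e^{-\lambda(p-b)}R(\partial)\tilde\zeta(p)$. By (\ref{isolate}),
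\begin{equation}\label{start}
|w_\lambda y_0|\le C|f(p_0)| .
\end{equation}
Moreover, $f^{(\kappa)}(p)=e^{-\lambda(p-b)}N_2(\partial)N_1(\partial)\tilde u(p)$. So (\ref{inputbound}) gives
\begin{equation}
|f^{(\kappa)}(p)|\le Ce^{\gamma b}e^{-\beta(p-b)}M_\nu,\qquad p_0\le p\le p_1 .
\end{equation}
Expand $f(p_0)$ by Taylor's formula about $p_1$, with integral remainder. Since
\begin{equation}
\int_{p_0}^\infty\frac{(p-p_0)^{\kappa-1}}{(\kappa-1)!}e^{-\beta(p-b)}dp=\beta^{-\kappa}e^{-\beta(D-1)}
\end{equation}
and $\beta^{-\kappa}\le D^{n+1}$, we obtain
\begin{align}
|f(p_0)|&\le CD^{n+1}e^{\gamma b}e^{-\beta_\lambda(D-1)}M_\nu\notag\\
&\quad+\sum_{r=0}^{\kappa-1}\frac{(p_1-p_0)^r}{r!}\,|f^{(r)}(p_1)| .\label{taylor}
\end{align}

\emph{Step 3: the terminal terms.} If $\bar\tau_i=\infty$, then $\zeta=w_\lambda y$ and $|y(t)|=O(e^{\gamma t})$. Hence $f^{(r)}(p_1)=O(e^{-\beta p_1})$, and the sum in (\ref{taylor}) tends to zero as $p_1\to\infty$.

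If $\bar\tau_i<\infty$, then Lemma~\ref{L5} at $p_1$ gives $|f^{(r)}(p_1)|\le Ce^{\gamma b}e^{-\beta(\bar\tau_i-1)}M_\mu$ for $r<\kappa$. Also,
\begin{equation}
\sum_{r=0}^n\frac{(p_1-p_0)^r}{r!}\le D^ne^{(p_1-p_0)/D}\le D^ne^{(\bar\tau_i-1)/D}.
\end{equation}
So the sum in (\ref{taylor}) is at most $CD^ne^{\gamma b}e^{-\beta_\lambda(\bar\tau_i-1)}M_\mu$.

In both cases, combine (\ref{start}) with (\ref{taylor}), divide by $e^{\gamma b}$, and take the supremum over forks.
\end{proof}

\begin{customproof}{Proof of Theorem~\ref{thm}}
Part (a) is Lemma~\ref{L3}. For part (b), let $C_2\ge1$ be at least the constants in (\ref{free}) and (\ref{dich}), and put $Q=2C_2D^{n+1}$. Let $S$ consist of all $\lambda$ such that $\bar\tau_{i(\lambda)}>D$, $\beta_\lambda\ge0$, and
\begin{equation}\label{Sdef}
e^{\beta_\lambda(D-1)}M_\lambda\le QM_\nu\quad\text{whenever }d(i(\lambda),i(\nu))<D .
\end{equation}
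This set is eligible. We claim that for each edge of $\mathcal G(S)$, from $\lambda\in\Lambda_i$ to $\mu$ and of length $\ell$, there is $\ell'\ge\tm$ with $|\ell'-\ell|\le1$ and
\begin{equation}\label{cert}
e^{\beta_\lambda\ell'}M_\lambda\le QM_\mu .
\end{equation}

For (E1), use Lemma~\ref{L6} with $\ell'=\tau_i+1$. For (E3), use (\ref{Sdef}) with $\ell'=D-1$. For (E2) we have $\lambda\notin S$, and there are three cases.
\begin{itemize}
\item Let $\bar\tau_i\le D$. Use Lemma~\ref{L6} with $\ell'=\bar\tau_i-1$.
\item Let $\bar\tau_i>D$ and $\beta_\lambda<0$. If the edge is a loop, then (\ref{cert}) is trivial with $\ell'=D$. Otherwise Lemma~\ref{L6} gives (\ref{cert}) for $\tau_i+1$, and hence also for the value $\ell'=\bar\tau_i-1$, which is not smaller.
\item Let $\bar\tau_i>D$ and $\beta_\lambda\ge0$. Then (\ref{Sdef}) fails for some $\nu$. For this $\nu$, the first term on the right of (\ref{dich}) is less than $M_\lambda/2$. By Lemmas~\ref{L4} and \ref{L7}, $\bar\tau_i$ must be finite, and the second term is at least $M_\lambda/2$. This is (\ref{cert}) with $\ell'=\bar\tau_i-1$.
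\end{itemize}

Now take a cycle with $N$ edges whose mean is $\Gamma(S)$, and let $\Gamma'$ be its mean computed with the lengths $\ell'_e$. Multiply (\ref{cert}) along the cycle. By Lemma~\ref{L4} the factors $M_\lambda$ cancel, which leaves $\sum_e\beta_{\lambda_e}\ell'_e\le N\ln Q$. Since $\sum_e\ell'_e\ge N\tm$, we get
\begin{equation}
\Gamma'\le\gamma+\frac1D+\frac{\ln Q}{\tm}.
\end{equation}
Furthermore,
\begin{equation}
(\Gamma(S)-\Gamma')\sum_e\ell_e=\sum_e(\re\lambda_e-\Gamma')(\ell_e-\ell'_e)\le2aN,
\end{equation}
so $\Gamma^*\le\Gamma(S)\le\Gamma'+2a/\tm$. Since $D\ge3$ and $D>\tm$, part (b) follows.

Finally, real initial states with $w_\mu X(0)\ne0$ for all $\mu$ exist, because only finitely many proper subspaces have to be avoided. Hence (a) and (b) give (\ref{main}).
\end{customproof}

\section{Explicit Formulas and Examples}\label{sec3}

Let $\alpha_i=\max_{\lambda\in\Lambda_i}\re\lambda$, and choose $\lambda_i\in\Lambda_i$ with $\re\lambda_i=\alpha_i$. The coupling conditions $\lambda_i\leadsto\lambda_j$ below hold for generic plants, and they always hold when $n=1$. We begin with the classes of switching signals used in \cite{Source} (where $\bar\tau=\infty$) and in \cite{Journal}.

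\begin{corollary}[{the threshold at half the delay}]\label{cor1}
Let Assumption~\ref{A1} hold, let all transitions be allowed, and let $\tau_i=\tau$ and $\bar\tau_i=\bar\tau$ for all $i$. Number the modes so that $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_l$, and suppose that $\lambda_0\leadsto\lambda_1\leadsto\lambda_0$. Put
\begin{equation}
G(T)=\frac{\alpha_0T+\alpha_1\tau}{T+\tau},\qquad G(\infty)=\alpha_0 .
\end{equation}
\begin{itemize}
\item[(i)] Under Assumption~\ref{A2},
\begin{equation}\label{half}
\Gamma^*=\begin{cases}
G(\bar\tau),&\tau<D/2,\\
G(\min\{\bar\tau,D\}),&\tau>D/2.
\end{cases}
\end{equation}
In the first case $S=\emptyset$, that is, zero input, is a minimizer.
\item[(ii)] Let $\bar\tau=\infty$ and $0<\alpha_0<-\alpha_1$. Let $\tau^*(D)$ be the infimum of the dwell times $\tau$ for which $\gamma^*<0$. As $D\to\infty$,
\begin{equation}\label{crit}
\tau^*(D)=D\max\left\{\frac12,\frac{\alpha_0}{|\alpha_1|}\right\}+O(\ln D).
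\end{equation}
If $2\alpha_0<|\alpha_1|$, then $|\tau^*(D)-D/2|\le1$ for all large $D$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The function $G$ is nondecreasing. We have $d(i,j)=\tau$ for $j\ne i$, and $d(i,i)=2\tau$.

If $\lambda_0\notin S$, then (E2) and (E1) give a cycle of mean $G(\bar\tau)$. If $\lambda_0\in S$, then $\bar\tau>D$, and (E3) and (E1) give a cycle through $\lambda_0$ and $\lambda_1$ of mean $G(D)$. If in addition $2\tau<D$, then (E3) gives a loop of mean $\alpha_0\ge G(\bar\tau)$. Thus $\Gamma^*$ is at least the right side of (\ref{half}).

For the converse, let $S'=\{\lambda:\re\lambda>\alpha_1\}\subset\Lambda_0$. Suppose that every edge of $\mathcal G(S)$ that starts in $S'$ ends outside $S'$ and has length at most $T<\infty$. Give the edges the weights $(\re\lambda-G(T))\ell$. An edge that starts in $S'$ weighs at most $(\alpha_0-G(T))T=(G(T)-\alpha_1)\tau$. Every other edge weighs at most $-(G(T)-\alpha_1)\tau$. At most half of the edges of a cycle start in $S'$, so $\Gamma(S)\le G(T)$.

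This applies to $S=\emptyset$ and $T=\bar\tau$ if $\bar\tau<\infty$, while $\Gamma(\emptyset)\le\alpha_0$ is trivial. It applies to $S=S'$ and $T=D$ if $2\tau>D$ and $\bar\tau>D$. This proves (i).

(ii) The rate $\gamma^*$ is nonincreasing in $\tau$, because the class of signals shrinks. Let $\theta^*<1$ be the maximum in (\ref{crit}), and take $\tau=\theta^*D\pm K\ln D$ with $K>0$ fixed. Assumption~\ref{A2} holds for large $D$.

With the plus sign, (\ref{half}) gives $\Gamma^*\le-|\alpha_1|K\ln D/(2D)$. With the minus sign, it gives $\Gamma^*=\alpha_0$ if $\theta^*=1/2$, and $\Gamma^*\ge|\alpha_1|K\ln D/(2D)$ otherwise. If $K$ is large enough, then (\ref{main}) shows that $\gamma^*$ has the sign of $\Gamma^*$ for all large $D$. This proves (\ref{crit}). If $2\alpha_0<|\alpha_1|$, argue in the same way with $\tau=D/2\pm1$. For these values $\Gamma^*$ tends to $(2\alpha_0+\alpha_1)/3<0$ and to $\alpha_0>0$, respectively.
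\end{proof}

Under the assumptions of part (ii), no amount of damping in the stable modes brings the limit of $\tau^*(D)/D$ below $1/2$. The reason is that for $\tau<D/2$ the plant can leave the unstable mode and return to it while a command is still in transit. On a longer cycle the return takes longer, and further thresholds appear.

\begin{corollary}[{cyclic switching}]\label{cor2}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let the only transitions be $0\to1\to\dots\to l\to0$, with $\tau_i=\tau$ and $\bar\tau_i=\infty$. Suppose that $\alpha_0>0$, that $\alpha_j<0$ for $j\ge1$, and that $\lambda_0\leadsto\dots\leadsto\lambda_l\leadsto\lambda_0$. Put $r=\lfloor D/\tau\rfloor$. Then $\Gamma^*<0$ if and only if $r\le l$ and
\begin{equation}\label{cyc}
\alpha_0D+\tau\sum_{j=r}^l\alpha_j<0 .
\end{equation}
\end{corollary}

\begin{proof}
We have $d(0,j)=j\tau$ for $1\le j\le l$, and $d(0,0)=(l+1)\tau$. None of these equals $D$. Suppose that $\Gamma(S)<0$. There can be no loop at $\lambda_0$, so $\lambda_0\in S$ and $r\le l$. The edge (E3) from $\lambda_0$ to $\lambda_r$, followed by edges (E1) back to $\lambda_0$, gives (\ref{cyc}).

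Conversely, take $S=\{\lambda:\re\lambda\ge0\}\subset\Lambda_0$, and give the edges the weights $\ell\re\lambda$. Edges that start outside $S$ have negative weight. An edge that starts in $S$ weighs at most $\alpha_0D$ and ends in one of the modes $1,\dots,r$. Before a cycle returns to mode $0$, it must then leave each mode $j=r,\dots,l$ by an edge of weight at most $\alpha_j\tau$. By (\ref{cyc}), every cycle has negative weight.
\end{proof}

The stable modes $1,\dots,r-1$ do not appear in (\ref{cyc}). Their damping is lost, because the pulse issued in mode $0$ can arrive after they have ended. As an example, consider the scalar plant
\begin{equation}\label{scalar}
\dot X(t)=A_{\sigma(t)}X(t)+U(t-D)
\end{equation}
with three modes visited cyclically, $\tau=0.4D$, $\bar\tau=\infty$, and $D\ge10$. If the unstable eigenvalue is not compensated, its loop has mean $1$ in both of the cases below.

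For $(A_0,A_1,A_2)=(1,-1,-4)$ and $S=\{1\}$, the simple cycles have means $-3/7$, $-5/9$, $-1$, $-4/3$, and $-4$. The first of these cycles is present whenever $1\in S$, so $\Gamma^*=-3/7$. For the reverse order $(A_0,A_1,A_2)=(1,-4,-1)$, that cycle has mean $(1-0.4)/1.4$ and the other means are unchanged, so $\Gamma^*=3/7$. For large $D$, the first plant is stabilized by (\ref{law}), and the second cannot be uniformly exponentially stabilized by any causal controller. Both have the same modes, dwell time, and delay.

The minimum in (\ref{value}) may also leave an unstable eigenvalue uncompensated. Take (\ref{scalar}) with two modes $A_0=1$, $A_1=-6$, and $\bar\tau=2D$. For $\tau=0.4D$ we have $\Gamma^*=\Gamma(\emptyset)=-1/6$, whereas $\Gamma(\{1\})=1$. For $\tau=0.6D$ the preference is reversed, with $\Gamma(\emptyset)=-8/13$ and $\Gamma^*=\Gamma(\{1\})=-13/8$.

\section{Conclusions and Discussion}\label{sec4}

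Under Assumptions~\ref{A1} and \ref{A2}, we determined the best exponential rate of a single-input switched linear system with input delay and unknown future switching, up to $O(\ln D/\tm)$. To this accuracy, optimization over all deterministic causal controllers reduces to choosing the set of eigenvalues to compensate. The exact single-mode predictors of \cite{Source} carry all the information that is needed, provided that they are applied selectively.

The result has several limitations. It is informative only when the dwell times are large compared with $\ln D$, and we have not computed the constant $C$. In particular, it says nothing about the simulation example of \cite{Source}, where $D=1$. The controller measures the current mode and relies on exact cancellation, its overshoot may be exponentially large in $D$, and we have not studied its robustness to model errors. Two extensions remain open. If modes share eigenvalues, a pulse can no longer be made selective. If there are several inputs, a pulse may be hidden from some switches, so the edges (E3) have to be reconsidered.

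\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{propositionA}\label{prop}
Let $\dot y=Ay+Bu$ on $[p,p+1]$, where $A$ is $n\times n$ and $u$ is scalar and integrable. Let $\zeta=Hy+Eu$ be a scalar output, and let $\chi$ be the characteristic polynomial of $A$. Then
\begin{equation}
N(s)=\chi(s)\left(H(sI-A)^{-1}B+E\right)
\end{equation}
is a polynomial of degree at most $n$, and the averages (\ref{smooth}) satisfy $\chi(\partial)\tilde\zeta=N(\partial)\tilde u$ in a neighborhood of $p$.
\end{propositionA}

\begin{proof}
Since $\psi$ has compact support in $(0,1)$, the averages are defined and smooth near $p$, and there they satisfy $(\partial I-A)\tilde y=B\tilde u$. Let $W(s)=\chi(s)(sI-A)^{-1}$ be the adjugate of $sI-A$. It is a matrix polynomial of degree $n-1$, so $N=HWB+E\chi$ has degree at most $n$. Applying $W(\partial)$ gives $\chi(\partial)\tilde y=W(\partial)B\tilde u$. Multiplying by $H$ and adding $E\chi(\partial)\tilde u$ proves the claim.
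\end{proof}

\end{document}
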